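# Distributed Estimation and Information Loss in One Newton Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sample is spread over several sites, one can compute a maximum likelihood estimate (MLE) at each site and merge the results in a single round of communication. Liu and Ihler (2014) determined the error of this procedure on curved exponential families. Every smooth combination pays a price set by Efron's statistical curvature; KL-averaging pays only this price, while linear averaging generally pays more. We give a short proof of their theorem, including its multi-dimensional form. One Newton step from the linear average treats all combinations at once, and writes the limiting error as a sum of independent, identically distributed terms. The proof uses only calculus and the central limit theorem. It also shows that the last formula of the theorem is incorrect as published, and supplies the correct one.

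## 1 Introduction

Communication costs and privacy constraints often keep a dataset from being gathered in one place. A simple remedy has two stages: (i) each of $d$ sites fits the model to its own data, and (ii) a central node combines the $d$ fitted parameters. The basic question is how closely the result can match the global MLE computed from all $n$ observations.

The main theorem of Liu and Ihler (2014, Theorem 4.6) answers this question to order $n^{-2}$. Their proof analyzes the KL average, the linear average and a general combination in turn. It quotes an explicit second order expansion of the MLE, evaluates products of traces of Wishart matrices, and imports an orthogonality lemma from higher order asymptotics.

In this work, we replace these steps by one deterministic identity, obtained by evaluating the global score at the linear average. It splits the error of any smooth combination $f$ into two terms. One is quadratic in the local MLEs and depends on $f$. The other is bilinear in the local MLEs and their residuals, and is the same for every $f$. The KL average is the global MLE of data with zero residuals, so its quadratic term must vanish. For a scalar parameter, the identity gives

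$$
n(\hat\theta^f-\hat\theta^{\rm mle})\ \xrightarrow{d}\ \sum_{j=1}^{d-1}\big(\beta^f\xi_j^2+\gamma I^{-1/2}\xi_j\zeta_j\big), \tag{1}
$$

where the $\xi_j,\zeta_j$ are independent standard normal variables, $\gamma$ is the curvature, $I$ is the Fisher information, and $\beta^f$ is a constant. The bias and mean square error (MSE) can be read off from (1). The MSE relative to the true parameter then follows by differentiating the bias.

Our statement differs from the published one in two ways. First, the published formula for the MSE of the linear average relative to the true parameter is false (Example 5.1), so we prove a corrected formula. All the other formulas are proved as stated. Second, the original proof takes for granted that orders in probability carry over to moments. We state the one instance of this assumption that is needed, and show that the theorem fails without any such assumption (Example 5.2).

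We also treat the companion lower bound for arbitrary measurable combinations, which is not used in the main proof. It holds for data with a continuous component, but can fail for lattice data (Example 5.3).

**Related Work.** The closest work is Liu and Ihler (2014), and we know of no other proof of the whole theorem. We reuse two of their devices: the orthogonality of the local residuals, from their analysis of the KL average, and the cancellation in the Taylor expansion of a symmetric $f$. KL-averaging goes back to Merugu and Ghosh (2003), and Han and Liu (2016) study its bootstrap approximation. Linear averaging of M-estimators is analyzed by Zhang et al. (2013) and by Rosenblatt and Nadler (2014). The latter express its second order MSE through moments of a third order stochastic expansion. A Newton step from the linear average was proposed as an estimator by Huang and Huo (2015); we use it as a proof device. The split into tangent and normal components is due to Efron (1975) and Amari (1982). Differentiating a bias to find a covariance is the Cramér–Rao argument, and the resulting term is familiar in the theory of second order efficiency (Efron, 1975; Ghosh, 1994).

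## 2 Problem Setting

An i.i.d. sample of size $n$ from $p(x|\theta^*)$ is divided into $d\ge2$ groups of size $N=n/d$. We keep $d$ fixed and let $n\to\infty$. Averages over the groups are written $\langle a_k\rangle=\frac1d\sum_k a_k$.

Let $\hat\theta^{\rm mle}$ be the MLE on the whole sample and $\hat\theta^k$ the MLE on group $k$. A combination is an estimator $\hat\theta^f=f(\hat\theta^1,\dots,\hat\theta^d)$. The two main examples are

$$
\hat\theta^{\rm linear}=\langle\hat\theta^k\rangle,
\qquad
\hat\theta^{\rm KL}=\arg\min_{\theta\in\Theta}\sum_k \mathrm{KL}\big(p(x|\hat\theta^k)\,\|\,p(x|\theta)\big).
$$

On samples where an optimizer does not exist or is not unique, any measurable choice in $\Theta$ may be used.

## 3 Exact Identities on Exponential Families

In this section, we show that the local MLEs, the global MLE and the KL average are all values of one smooth map.

**Definition 3.1.** A curved exponential family has densities

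$$
p(x|\theta)=\exp\big(\eta(\theta)^T\phi(x)-\psi(\eta(\theta))\big),\qquad \theta\in\Theta,
$$

where $\Theta\subset\mathbb R^q$ is open. The map $\eta$ is a $C^\infty$ embedding (injective, of rank $q$, with continuous inverse) into the interior of the natural parameter space of a minimal $m$-dimensional exponential family. We allow $q=m$.

Write $\mu(\theta)=\mathbb E_\theta\phi(x)$ and $\Sigma_\theta=\mathrm{cov}_\theta\,\phi(x)$. Dots denote derivatives in $\theta$, and symbols without an argument are evaluated at $\theta^*$. Then $\dot\mu=\Sigma\dot\eta$, and the Fisher information $I=\dot\eta^T\Sigma\dot\eta$ is positive definite.

**Lemma 3.2.** *For $u$ near $\mu$, the function $\theta\mapsto\eta(\theta)^Tu-\psi(\eta(\theta))$ has a unique maximizer $T(u)$. The map $T$ is smooth, satisfies $T(\mu(\theta))=\theta$ near $\theta^*$, and has derivative $A=I^{-1}\dot\eta^T$ at $\mu$.*

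*Proof.* The strictly concave function $y\mapsto y^T\mu-\psi(y)$ is maximized at $\eta(\theta^*)$. On a small sphere around this point it is therefore below its central value. This persists when $\mu$ is replaced by a nearby $u$, and by concavity it extends to all points outside the sphere. Since $\eta$ is an embedding, maximizers over $\Theta$ exist and lie in any prescribed closed ball around $\theta^*$, once $u$ is close enough to $\mu$. They solve $\dot\eta(\theta)^T(u-\mu(\theta))=0$. The derivative of the left side in $\theta$ at $(\theta^*,\mu)$ is $-I$, so the implicit function theorem gives the claims. ∎

Let $u_k$ be the mean of $\phi(x)$ over group $k$, and put $\bar u=\langle u_k\rangle$ and $\varepsilon=\max_k\|u_k-\mu\|$. Up to an additive constant, the KL objective is $-d\,[\eta(\theta)^T\langle\mu(\hat\theta^k)\rangle-\psi(\eta(\theta))]$. Hence, for small $\varepsilon$,

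$$
\hat\theta^k=T(u_k),\qquad \hat\theta^{\rm mle}=T(\bar u),\qquad \hat\theta^{\rm KL}=T\big(\langle\mu(\hat\theta^k)\rangle\big). \tag{2}
$$

In terms of the *residuals* $r_k=u_k-\mu(\hat\theta^k)$, the local likelihood equations read

$$
\dot\eta(\hat\theta^k)^Tr_k=0. \tag{3}
$$

By (2), $\hat\theta^{\rm KL}=\hat\theta^{\rm mle}$ whenever all residuals vanish.

## 4 Information Loss on Curved Exponential Families

We state the results here for a scalar parameter. The appendix proves them in every dimension.

### 4.1 Statistical Curvature and Moments

**Definition 4.1 (Efron, 1975).** For $q=1$, the statistical curvature $\gamma$ at $\theta^*$ is given by

$$
\gamma^2=I^{-3}\big[(\ddot\eta^T\Sigma\ddot\eta)\,I-(\ddot\eta^T\Sigma\dot\eta)^2\big].
$$

Since $\phi(x)$ has moments of all orders, $\mathbb E\,\varepsilon^p=O(n^{-p/2})$ for every $p>0$. In particular, $\mathbb P(\varepsilon>\rho)$ decays faster than any power of $n$ for each $\rho>0$. Statements about MSEs require that this rare event be negligible:

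$$
\mathbb E\big[\|\hat\theta-\theta^*\|^2\,\mathbf 1\{\varepsilon>\rho\}\big]=o(n^{-2})
\quad\text{for all }\rho>0\text{ and }\hat\theta\in\{\hat\theta^{\rm mle},\hat\theta^f\}. \tag{M}
$$

By Hölder's inequality, (M) holds if the estimators are bounded, or if they have a moment of order above two that grows at most polynomially in $n$.

Condition (M) adds nothing to the assumptions of Liu and Ihler. Their appendix adopts the rule that $X_n=o_p(a_n)$ implies $\mathbb EX_n^2=o(a_n^2)$, and (M) is that rule for $X_n=\|\hat\theta-\theta^*\|\mathbf 1\{\varepsilon>\rho\}$ and $a_n=1/n$.

### 4.2 Lower Bound

The following is Theorem 4.4 of Liu and Ihler (2014), with an added hypothesis that excludes Example 5.3.

**Theorem 4.2.** *Suppose that, for some $j$, the law of $\phi(x^1)+\dots+\phi(x^j)$ has a non-zero absolutely continuous component. Then every measurable $f$, even one depending on $n$, satisfies*

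$$
\liminf_{n\to\infty}\ n^2\,\mathbb E\|I^{1/2}(\hat\theta^f-\hat\theta^{\rm mle})\|^2\ \ge\ (d-1)\gamma^2 .
$$

*Proof.* See Appendix D. ∎

### 4.3 Smooth Consistent Combinations

**Definition 4.3.** A function $f$ is *consistent* if $f(\theta^1,\dots,\theta^d)\to\theta$ whenever all $\theta^k\to\theta\in\Theta$; in particular $f(\theta,\dots,\theta)=\theta$. It is *symmetric* if it is unchanged by permutations of its arguments.

We write $\partial_{kl}f$ for the second derivative of $f$ in arguments $k$ and $l$, taken at $(\theta^*,\dots,\theta^*)$.

**Theorem 4.4 (Main Theorem).** *Let $q=1$. Let $f$ be consistent, symmetric, and three times differentiable near $(\theta^*,\dots,\theta^*)$. Assume (M) for each combination considered.*

*(1). With $\beta^f=\frac d2 I^{-1}(\partial_{11}f-\partial_{12}f)-\frac12I^{-2}\dot\eta^T\ddot\mu$, we have*

$$
\mathbb E[\hat\theta^f-\hat\theta^{\rm mle}]=\frac{d-1}{n}\beta^f+o(n^{-1}),
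$$

$$
\mathbb E(\hat\theta^f-\hat\theta^{\rm mle})^2=\frac{d-1}{n^2}\big[\gamma^2I^{-1}+(d+1)(\beta^f)^2\big]+o(n^{-2}).
$$

*(2). The KL average has $\beta^{\rm KL}=0$. It therefore has the smallest asymptotic absolute bias and MSE in (1).*

*(3). The linear average has*

$$
\beta^{\rm linear}=I^{-2}\Big(\ddot\eta^T\Sigma\dot\eta+\frac12\,\mathbb E\Big[\frac{\partial^3\log p(x|\theta^*)}{\partial\theta^3}\Big]\Big),
$$

*which can be non-zero on a full exponential family.*

*(4). Let $\mathrm{MSE}(\hat\theta)=\mathbb E(\hat\theta-\theta^*)^2$, and let $\dot\beta^f$ be the derivative of $\beta^f$ as a function of the true parameter. Then*

$$
\mathrm{MSE}(\hat\theta^{\rm KL})=\mathrm{MSE}(\hat\theta^{\rm mle})+\frac{d-1}{n^2}\gamma^2I^{-1}+o(n^{-2}),
$$

$$
\mathrm{MSE}(\hat\theta^{\rm linear})=\mathrm{MSE}(\hat\theta^{\rm mle})+\frac{d-1}{n^2}\big[\gamma^2I^{-1}+(d+3)(\beta^{\rm linear})^2+2\dot\beta^{\rm linear}I^{-1}\big]+o(n^{-2}).
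$$

*Proof.* Appendix A gives the deterministic identity. Parts (1)–(3) are deduced in Appendix B, and part (4) in Appendix C. ∎

Our parts (3) and (4) are numbered (4) and (5) in Liu and Ihler (2014). The last bracket appears there as $\gamma^2I^{-1}+2(\beta^{\rm linear})^2$. That expression accounts for the variance of $\hat\theta^{\rm linear}-\hat\theta^{\rm mle}$, but omits the increase in squared bias and the covariance of this difference with $\hat\theta^{\rm mle}$.

## 5 Examples and Limitations

**Example 5.1 (Rate Estimation).** Let $p(x|\theta)=\theta e^{-\theta x}$ for $x>0$. This is a full exponential family. It is also a straight line in the gamma family, so it is covered even if one requires $q<m$. We have $\gamma=0$, $I=\theta^{-2}$ and $\beta^{\rm linear}=\theta$. Condition (M) holds because the fourth moments are bounded for $N\ge5$.

The MLE from $N$ observations is $N$ divided by a gamma variable. Its bias is $\theta/(N-1)$, and its variance is

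$$
\frac{N^2\theta^2}{(N-1)^2(N-2)}=\theta^2\Big(\frac1N+\frac4{N^2}\Big)+O(N^{-3}).
$$

Averaging keeps the bias and divides the variance by $d$. Hence $\mathrm{MSE}(\hat\theta^{\rm linear})=\theta^2[n^{-1}+(d^2+4d)n^{-2}]+O(n^{-3})$, and the global MLE is the case $d=1$. The excess MSE is

$$
(d-1)(d+5)\,\theta^2/n^2+O(n^{-3}).
$$

This agrees with Theorem 4.4(4). The published formula would give $2(d-1)\theta^2/n^2$.

**Example 5.2 (Heavy Tails).** For $\mathcal N(\theta,1)$ data, let $f=\bar\theta+\exp\big(\sum_k(\theta^k-\bar\theta)^4\big)-1$ with $\bar\theta=\langle\theta^k\rangle$. This function is smooth, symmetric and consistent, yet $\mathbb E\hat\theta^f=\infty$ for every $n$. A condition such as (M) is therefore necessary.

**Example 5.3 (Lattice Data).** Let $x$ be a pair of independent Poisson counts, so that $\phi(x)=x$ and $\psi(y)=e^{y_1}+e^{y_2}$. Put $c=(\sqrt2,\sqrt3)^T$. Let $\eta(\theta)$, $|\theta|<1$, parametrize a short arc of the level curve $c^Ty-\psi(y)=-2$, with $\eta(0)=0$ and $\theta^*=0$. Differentiating along the curve gives

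$$
\dot\eta(\theta)^T(c-\mu(\theta))=0,\qquad \ddot\eta^T(c-\mu)=I>0.
$$

Thus $\ddot\eta$ is not a multiple of $\dot\eta$, and $\gamma^2>0$.

For $\varepsilon\le\rho$ with $\rho$ small, (3) becomes $\dot\eta(\hat\theta^k)^T(u_k-c)=0$. So $u_k$ lies on a line through $c$ determined by $\hat\theta^k$. Such a line has at most one rational point, because $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$. Since $u_k$ is rational, $\hat\theta^k$ determines $u_k$.

Define $f=T(\bar u)$ on the countably many tuples of local MLEs that arise with $\varepsilon\le\rho$, and $f=0$ elsewhere. This $f$ is measurable and does not depend on $n$. It satisfies $\mathbb E(\hat\theta^f-\hat\theta^{\rm mle})^2\le4\,\mathbb P(\varepsilon>\rho)=o(n^{-2})$, so Theorem 4.2 fails without its added hypothesis.

The idea of sending all these lines through one irrational point comes from a trinomial example of Efron (1975). That example was disputed by Kumagai (1997); the argument above does not rely on it.

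## 6 Conclusion and Future Directions

The error of a smooth combination has a part that the central node can compute and a part carried by the residuals. KL-averaging removes the first, and the statistical curvature measures the second. It would be useful to bound the remainder in Lemma A.1 uniformly when $d$ or $q$ grows with $n$, and to extend the identity to misspecified models, where the residuals do not tend to zero.

## Appendix A. One Newton Step

From now on $q$ is arbitrary. In Appendices A–C, $f$ is consistent, symmetric and three times differentiable near $(\theta^*,\dots,\theta^*)$.

**Notation.** Put $\Delta=\hat\theta^f-\hat\theta^{\rm mle}$, $\bar\theta=\langle\hat\theta^k\rangle$ and $\delta_k=\hat\theta^k-\bar\theta$. Then $\langle\delta_k\rangle=0$, and both $\delta_k$ and $r_k$ are $O(\varepsilon)$. Let $\ddot\eta_i=\partial\dot\eta/\partial\theta_i$ and $\ddot\eta[z]=\sum_iz_i\ddot\eta_i$. Define a quadratic map and a bilinear map, both with values in $\mathbb R^q$, by

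$$
Q^f(z)=\frac d2(\partial_{11}f-\partial_{12}f)[z,z]-\frac12I^{-1}\dot\eta^T\ddot\mu[z,z],
\qquad
C(z,r)=I^{-1}\ddot\eta[z]^Tr .
$$

**Lemma A.1.** *As $\varepsilon\to0$,*

$$
\Delta=\big\langle Q^f(\delta_k)+C(\delta_k,r_k)\big\rangle+O(\varepsilon^3). \tag{4}
$$

*Moreover, $Q^{\rm KL}=0$.*

*Proof.* Let $S(\theta)=\dot\eta(\theta)^T(\bar u-\mu(\theta))$ be the global score per observation. Substitute $u_k=r_k+\mu(\hat\theta^k)$, subtract (3), and expand around $\bar\theta$ using $\langle\delta_k\rangle=0$:

$$
\begin{aligned}
S(\bar\theta)&=\big\langle(\dot\eta(\bar\theta)-\dot\eta(\hat\theta^k))^Tr_k\big\rangle+\dot\eta(\bar\theta)^T\big\langle\mu(\hat\theta^k)-\mu(\bar\theta)\big\rangle\\
&=\big\langle-\ddot\eta[\delta_k]^Tr_k+\tfrac12\dot\eta^T\ddot\mu[\delta_k,\delta_k]\big\rangle+O(\varepsilon^3).
\end{aligned}
$$

In particular $S(\bar\theta)=O(\varepsilon^2)$. Since $S(\hat\theta^{\rm mle})=0$ and $\dot S=-I+O(\varepsilon)$ between the two points,

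$$
\hat\theta^{\rm mle}=\bar\theta+I^{-1}S(\bar\theta)+O(\varepsilon^3).
$$

Next expand $f$ around $(\bar\theta,\dots,\bar\theta)$, where its value is $\bar\theta$. By symmetry its $d$ first derivatives agree there, so the linear term vanishes. Its second derivatives are within $O(\varepsilon)$ of their values at $(\theta^*,\dots,\theta^*)$. Symmetry and $\sum_{l\ne k}\delta_l=-\delta_k$ now give

$$
\hat\theta^f=\bar\theta+\tfrac12\sum_k(\partial_{11}f-\partial_{12}f)[\delta_k,\delta_k]+O(\varepsilon^3).
$$

Subtracting the last two displays proves (4), for all $u_1,\dots,u_d$ near $\mu$.

By (2), the KL average is smooth, symmetric and consistent near the diagonal. Apply (4) to it with $u_1=\mu(\theta^*+tz)$, $u_2=\mu(\theta^*-tz)$ and all other $u_k=\mu$. The residuals vanish, so $\Delta=0$. Thus $t^2Q^{\rm KL}(z)=O(|t|^3)$, and $Q^{\rm KL}=0$. ∎

## Appendix B. Error Relative to the Global MLE

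Let $\Pi=\mathbf 1_{m\times m}-\Sigma\dot\eta A$. For $V\sim\mathcal N(0,\Sigma)$, put $Z=AV$ and $R=\Pi V$. Direct multiplication gives

$$
\mathrm{cov}(Z)=I^{-1},\qquad \mathrm{cov}(R,Z)=0,\qquad \mathrm{cov}(R)=\Sigma-\Sigma\dot\eta I^{-1}\dot\eta^T\Sigma .
$$

So $Z$ and $R$ are independent. Since $[I\,C(Z,R)]_i=R^T\ddot\eta_iZ$, we have

$$
\mathrm{cov}\,C(Z,R)=I^{-1}\Lambda I^{-1},\qquad \Lambda_{ij}=\mathrm{tr}\big(I^{-1}\ddot\eta_i^T\,\mathrm{cov}(R)\,\ddot\eta_j\big).
$$

This is the matrix $\Lambda$ of Liu and Ihler (2014), and the curvature for vector parameters is defined by $\gamma^2=\mathrm{tr}(\Lambda I^{-1})$. For $q=1$, substituting $\mathrm{cov}(R)$ recovers Definition 4.1.

**Theorem B.1.** *Let $\beta^f=\mathbb E\,Q^f(Z)$. Then $n\Delta$ converges in distribution to a sum of $d-1$ independent copies of $Q^f(Z)+C(Z,R)$. Under (M),*

$$
n\,\mathbb E\Delta\to(d-1)\beta^f,
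$$

$$
n^2\,\mathbb E[\Delta\Delta^T]\to(d-1)\big[I^{-1}\Lambda I^{-1}+\mathrm{cov}\,Q^f(Z)+(d-1)\beta^f(\beta^f)^T\big].
$$

*Proof.* Fix a small $\rho$, and *truncate* by resetting $\hat\theta^f$ and $\hat\theta^{\rm mle}$ to $\theta^*$ on $\{\varepsilon>\rho\}$. This does not affect limit laws. By (M), it changes first moments by $o(n^{-1})$ and second moments about $\theta^*$, including mixed ones, by $o(n^{-2})$. This is the only use of (M).

Define the quadratic map $Y(v)=Q^f(Av)+C(Av,\Pi v)$. Lemma 3.2 gives

$$
\delta_k=A(u_k-\bar u)+O(\varepsilon^2),\qquad r_k-\langle r_l\rangle=\Pi(u_k-\bar u)+O(\varepsilon^2).
$$

Because $\langle\delta_k\rangle=0$, centering the residuals does not change (4). With $v_k=\sqrt N(u_k-\mu)$ and $\bar v=\langle v_k\rangle$, we obtain

$$
n\Delta=\sum_kY(v_k-\bar v)+O(n\varepsilon^3).
$$

This also holds for $\varepsilon>\rho$, since there $\Delta=0$ and $\varepsilon^2\le\varepsilon^3/\rho$.

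Now apply Helmert's transformation: put $w_j=\sum_kH_{jk}v_k$, where $H$ is orthogonal with last row $d^{-1/2}(1,\dots,1)$. Then $w_d=\sqrt n(\bar u-\mu)$. Since $Y$ is quadratic,

$$
\sum_kY(v_k-\bar v)=\sum_kY(v_k)-Y(w_d)=\sum_{j=1}^{d-1}Y(w_j). \tag{5}
$$

By the central limit theorem, $(w_1,\dots,w_d)$ converges in distribution to $d$ independent copies of $V$. This gives the limit law. All moments of $\sqrt n\,\varepsilon$ are bounded, so the moments converge too.

Finally, $\mathbb E[C(Z,R)\mid Z]=0$. Hence $Y(V)$ has mean $\beta^f$ and covariance $\mathrm{cov}\,Q^f(Z)+I^{-1}\Lambda I^{-1}$. Summing $d-1$ independent copies gives both formulas. ∎

*Proof of Theorem 4.4(1)–(3).* For $q=1$ we have $Q^f(Z)=\beta^f\xi^2$ with $\xi=I^{1/2}Z$ standard normal. Its variance is $2(\beta^f)^2$, which gives part (1) and the limit (1). Part (2) follows from $Q^{\rm KL}=0$.

For part (3), differentiate the score $\dot\eta(\theta)^T(\phi(x)-\mu(\theta))$ twice and take expectations:

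$$
\mathbb E\big[\partial^3\log p(x|\theta^*)/\partial\theta^3\big]=-2\ddot\eta^T\Sigma\dot\eta-\dot\eta^T\ddot\mu .
$$

Substitute this into $\beta^{\rm linear}=-\frac12I^{-2}\dot\eta^T\ddot\mu$. Example 5.1 shows that the value can be non-zero on a full family. ∎

**Remark.** For general $q$, the same differentiation gives $[I\,Q^{\rm linear}(z)]_i=z^T(\dot\eta^T\Sigma\ddot\eta_i+\frac12J_i)z$, where $(J_i)_{jl}=\mathbb E\,\partial_i\partial_j\partial_l\log p(x|\theta^*)$. To recover the trace notation of Liu and Ihler, write $[I\,Q^f(z)]_i=z^TM_iz$ with $M_i$ symmetric, and put $B_i=I^{-1}M_i$. These quadratic forms in $Z$ have means $\mathrm{tr}\,B_i$ and covariances $2\,\mathrm{tr}(B_iB_j)$.

## Appendix C. Error Relative to the True Parameter

Since $\hat\theta^f-\theta^*=\Delta+(\hat\theta^{\rm mle}-\theta^*)$, only a cross term remains to be found.

**Theorem C.1.** *Under (M),*

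$$
n^2\,\mathbb E\big[\Delta(\hat\theta^{\rm mle}-\theta^*)^T\big]\to(d-1)\big[\beta^f(\beta^{\rm linear})^T+\dot\beta^fI^{-1}\big].
$$

*Proof.* Truncate as before. Let $T_2$ be the quadratic term in the Taylor series of $T$ at $\mu$; we will not need its coefficients. Then

$$
\hat\theta^{\rm mle}-\theta^*=s+T_2(\bar u-\mu)+O(\varepsilon^3),\qquad s=A(\bar u-\mu).
$$

As $\Delta=O(\varepsilon^2)$, the remainder contributes $O(n^{-5/2})$ to the cross term.

*(i). The quadratic term.* Put $b=\mathbb E\,T_2(V)$. The right side of (5) does not involve $w_d$, so

$$
n^2\,\mathbb E[\Delta\,T_2(\bar u-\mu)^T]=\mathbb E[n\Delta\,T_2(w_d)^T]\to(d-1)\beta^fb^T .
$$

Also, $\hat\theta^{\rm linear}-\hat\theta^{\rm mle}=\langle T_2(u_k-\mu)\rangle-T_2(\bar u-\mu)+O(\varepsilon^3)$. After truncation this has mean $(d-1)b/n+o(n^{-1})$, so $b=\beta^{\rm linear}$.

*(ii). The linear term.* For small $\varepsilon$, $\Delta$ equals $F(u_1,\dots,u_d)=f(T(u_1),\dots,T(u_d))-T(\bar u)$. Let $P$ be the cubic Taylor polynomial of $F$ at $(\mu,\dots,\mu)$. The difference $\Delta-P$ is $o(\varepsilon^3)$ as $\varepsilon\to0$ and $O(\varepsilon^3)$ everywhere. Hence $\mathbb E[\Delta s^T]=\mathbb E[Ps^T]+o(n^{-2})$.

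The function $F$ vanishes when its arguments coincide, and therefore so does $P$. Expanding $P$ around $(\mu(\theta),\dots,\mu(\theta))$ gives the exact formula

$$
\mathbb E_\theta P=\frac{a_P(\theta)}n+\frac{\kappa(\theta)}{n^2}.
$$

The two terms are the means of the quadratic and cubic parts of the expansion, and $a_P$ and $\kappa$ are smooth.

Define $a_F(\theta)$ in the same way, from the quadratic Taylor term of $F$. For $\theta$ near $\theta^*$, we have $a_F(\theta)=(d-1)\beta^f(\theta)$: with $\theta$ as the true parameter, both sides are the limit of $n$ times the truncated mean of $\Delta$. The Hessians of $F$ and $P$ at $(\mu(\theta),\dots,\mu(\theta))$ differ by $o(\|\theta-\theta^*\|)$. Hence $\dot a_P=(d-1)\dot\beta^f$ at $\theta^*$.

The score of the whole sample is $nIs$. In an exponential family, the expectation of a polynomial in the sufficient statistics may be differentiated under the integral sign. Therefore

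$$
n\,\mathbb E[Ps^T]\,I=\frac{\partial}{\partial\theta}\mathbb E_\theta P\,\Big|_{\theta^*}=\frac{d-1}{n}\dot\beta^f+O(n^{-2}).
$$

Adding (i) and (ii) completes the proof. ∎

*Proof of Theorem 4.4(4).* By part (1) and Theorem C.1,

$$
\mathrm{MSE}(\hat\theta^f)-\mathrm{MSE}(\hat\theta^{\rm mle})=\frac{d-1}{n^2}\big[\gamma^2I^{-1}+(d+1)(\beta^f)^2+2\beta^f\beta^{\rm linear}+2\dot\beta^fI^{-1}\big]+o(n^{-2}).
$$

For the KL average, $\beta^f$ vanishes at every parameter value, so $\dot\beta^f=0$ as well. For the linear average, set $\beta^f=\beta^{\rm linear}$. ∎

## Appendix D. Lower Bound

We prove Theorem 4.2 for every $q$. We use Prokhorov's theorem, in the form stated by Bally and Caramellino (2014, Theorem 2.2): for i.i.d. square integrable random vectors with invertible covariance, the central limit theorem holds in total variation if and only if some partial sum has a non-zero absolutely continuous component. The passage to a bounded loss is borrowed from local asymptotic minimax arguments (van der Vaart, 1998, Chapter 8).

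*Proof of Theorem 4.2.* Put $z_k=\sqrt N(\hat\theta^k-\theta^*)$ and $y_k=\Pi v_k$. With probability tending to one,

$$
(z_k,y_k)=\sqrt N\,\Psi(v_k/\sqrt N),\qquad \Psi(v)=(T(\mu+v)-\theta^*,\ \Pi v).
$$

The derivative of $\Psi$ at zero is $(A,\Pi)$, an isomorphism from $\mathbb R^m$ onto $\mathbb R^q\times\mathrm{range}\,\Pi$. So the rescaled maps and their local inverses converge to this isomorphism and its inverse, in $C^1$ on compact sets.

By Prokhorov's theorem, $v_k$ may be replaced by $V$ at a cost of $o(1)$ in total variation. The change of variables formula and Scheffé's lemma then show that $(z,y)=(z_k,y_k)_{k\le d}$ converges in total variation to $(\mathbf Z,\mathbf R)$, which consists of $d$ independent copies of $(Z,R)$.

Let $G(z,y)=\sum_kC(z_k-\langle z_l\rangle,y_k)$. Lemma A.1 gives $n(\hat\theta^{\rm KL}-\hat\theta^{\rm mle})=G(z,y)+o_p(1)$. For any measurable $f$, the difference $n(\hat\theta^f-\hat\theta^{\rm KL})$ is a measurable function $h_n(z)$. The loss $L(t)=\min(\|I^{1/2}t\|^2,2K)$ is bounded and Lipschitz, so

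$$
n^2\,\mathbb E\|I^{1/2}(\hat\theta^f-\hat\theta^{\rm mle})\|^2\ \ge\ \mathbb E\,L\big(h_n(\mathbf Z)+G(\mathbf Z,\mathbf R)\big)-o(1).
$$

Replacing $\mathbf R$ by $-\mathbf R$ preserves the joint law and changes the sign of $G$. By the parallelogram law, $L(h+g)+L(h-g)\ge2\min(\|I^{1/2}g\|^2,K)$. The expectation on the right is therefore at least $\mathbb E\min(\|I^{1/2}G(\mathbf Z,\mathbf R)\|^2,K)$.

By (5), $G(\mathbf Z,\mathbf R)$ is a sum of $d-1$ independent copies of $C(Z,R)$. Letting $K\to\infty$ gives the bound $(d-1)\,\mathrm{tr}(\Lambda I^{-1})=(d-1)\gamma^2$. ∎
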